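\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\rc}[1]{\underline{\mathit{#1}}}
\newcommand{\full}{\rc{full}}
\newcommand{\tr}[1]{\llbracket #1\rrbracket}
\newcommand{\num}[1]{\ulcorner #1\urcorner}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\QA}{\mathcal{A}}

\title{Unification of Higher-Order Rational Terms Is Undecidable at Order Two and Not Semi-Decidable at Order Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Pfenning showed that pattern unification is decidable on higher-order rational terms. We classify the problem obtained by letting metavariables take arbitrary arguments, over simple types with one base type and a finite signature. At order two, the existence of a rational unifier is $\Sigma^0_1$-complete, that of a computable unifier is $\Sigma^0_3$-complete, and that of an arbitrary, possibly infinite, unifier is $\Pi^0_1$-complete. The last problem is $\Sigma^1_1$-complete from order three. Rational unifiability is semi-decidable up to order three, but it is $\Sigma^0_2$-complete from order five, and from order six if the input has no recursive definitions. Hence Huet's semi-decision procedure has no counterpart for rational terms. We leave order four open, and show that it is semi-decidable exactly if equivalence of order-two recursion schemes is decidable. Semi-decidability holds at every order if the unified terms must be rational as well.
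\end{abstract}

\section{Introduction}

Logical frameworks and higher-order logic programming rest on two facts about the simply typed $\lambda$-calculus. Pattern equations, in which metavariables are applied only to distinct bound variables, can be solved by an algorithm \cite{Miller91}. For other equations solvability is undecidable \cite{Huet73,Goldfarb81}, but Huet's procedure \cite{Huet75} succeeds on every solvable problem. Chen and Pfenning \cite{CP23unif} carried the first fact over to higher-order rational terms. These are the cyclic terms of the framework CoLF \cite{CP23colf}, compared by their infinite unfoldings. This paper asks what becomes of the second fact.

Take constructors $f:*\to*\to*$ and $a:*$, and consider the equations
\[
\lambda x.\,F\,x\doteq\lambda x.\,f\,x\,(F\,x)
\qquad\text{and}\qquad
\lambda x.\,F\,x\doteq\lambda x.\,f\,x\,(F\,(f\,a\,x)).
\]
The first is a pattern equation, solved by the rational stream $x,x,x,\dots$. The only solution of the second is the stream $x,\ f\,a\,x,\ f\,a\,(f\,a\,x),\dots$, which is not rational. Outside the pattern fragment it therefore matters whether we ask for a \emph{rational}, a \emph{computable}, or an \emph{arbitrary} unifier. Rational terms are also not closed under substitution. We call a rational unifier \emph{strongly rational} if the unified terms are rational too.

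The classical bounds do not transfer. Goldfarb's proof for order two represents numbers by the solutions of $F\,(f\,a\,a)\doteq f\,a\,(F\,a)$, and this equation now also has the solution $\lambda x.\,f\,a\,(f\,a\,\cdots)$. For arbitrary unifiers his reduction cannot be repaired, because second-order solvability turns out to be co-recursively enumerable. One might thus hope that dropping the occurs check makes the problem decidable. In the other direction, substituting a rational term of high order can start a recursive program, so a proposed unifier cannot simply be checked. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider unification problems over simple types with one base type and a finite signature, in which recursive definitions are allowed and the metavariables have order at most $n$. The existence of a unifier of each kind is complete for the class shown.
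\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccc}
unifier & $n=2$ & $n=3$ & $n=4$ & $n\ge5$\\\hline
strongly rational & $\Sigma^0_1$ & $\Sigma^0_1$ & $\Sigma^0_1$ & $\Sigma^0_1$\\
rational & $\Sigma^0_1$ & $\Sigma^0_1$ & $(\dagger)$ & $\Sigma^0_2$\\
computable & $\Sigma^0_3$ & $\Sigma^0_3$ & $\Sigma^0_3$ & $\Sigma^0_3$\\
arbitrary & $\Pi^0_1$ & $\Sigma^1_1$ & $\Sigma^1_1$ & $\Sigma^1_1$
\end{tabular}
\end{center}
The problem $(\dagger)$ is $\Sigma^0_1$-hard and lies in $\Sigma^0_2$. It is $\Sigma^0_1$-complete if and only if equivalence of order-two recursion schemes is decidable. The lower bounds hold over the signature $\{f,a\}$. They also hold for inputs without recursive definitions, except that the $\Sigma^0_2$ bound is then proved for $n\ge6$.
\end{theorem}

Thus no sound procedure succeeds on all problems that have a rational unifier. At order two no richer notation for infinite terms can be complete, since a solvable problem may have no computable unifier. The first row gives a specification that an implementation can meet at every order.

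The main new construction is at order two. We read a second-order metavariable as a family of prefix-free languages, namely the addresses of its arguments in an infinite binary tree. Constructors above the metavariable act on the front of an address, and constructors in its arguments act on the back. An address can therefore serve as a queue, and one metavariable can hold a whole computation, finite or infinite.

We first treat order two (Section~\ref{sec:so}) and then the higher orders (Section~\ref{sec:ho}). The $\Sigma^0_2$ bound builds on the technique behind the recent undecidability theorem of Xiao and Sun \cite{XS26} for recursion schemes. Section~\ref{sec:related} describes this and other debts.

\section{Second-Order Unification}\label{sec:so}

Sections~\ref{sec:problem} and~\ref{sec:equality} give definitions for all orders. The rest of the section concerns order two.

\subsection{Problem Formulation}\label{sec:problem}

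The base type $*$ has order $1$, and $A_1\to\dots\to A_n\to*$ has order one more than the largest order of an $A_i$. A \emph{signature} is a finite set of typed constructors $c$, and is part of the input. We write $F,G,H$ for metavariables and $\rc r$ for recursion constants.
\begin{center}
\begin{tabular}{ll}
Unification contexts & $\Delta::=[\,]\mid\Delta,\,T_1\doteq T_2\mid\Delta,\,\rc r=_d\lambda\bar x.\,h\,\overline T$\\
Terms & $T,U::=\lambda\bar x.\,B$\\
Bodies & $B,C::=h\,\overline T\mid H\,\overline T\mid\rc r\,\bar y$\\
Heads & $h::=c\mid x$
\end{tabular}
\end{center}
Terms are well typed, bodies have type $*$, and $\bar y$ is a list of distinct bound variables. Equations and definitions are closed, and each recursion constant has one definition. This is the concrete syntax of \cite{CP23unif}, with $H\,\overline T$ in place of $H\,\bar y$. We often display a term without bringing it into $\beta$-normal $\eta$-long form. The \emph{order} of a context is the largest order of its metavariables.

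\subsection{Term Equality and Unifiers}\label{sec:equality}

A \emph{substitution} $\Gamma$ gives each metavariable of $\Delta$ a closed term of the same type, its \emph{value}. It comes with its own recursion constants and a finite or countable set of definitions for them. Since only the existence of unifiers is at issue, values and definitions in $\Gamma$ contain no metavariables.

An \emph{expression} is any simply typed $\lambda$-term over the symbols of $\Delta$ and $\Gamma$. Head reduction either contracts a head $\beta$-redex, or \emph{unfolds} a recursion constant or metavariable in head position to its definition or value. The \emph{tree} $\m{exp}(M)$ of an expression is its $\eta$-long B\"ohm tree. To obtain it, apply $M$ to fresh variables $\bar x$ until the type is $*$, and head reduce. If the result is $h\,M_1\cdots M_n$, then
\[
\m{exp}(M)=\lambda\bar x.\,h\,\m{exp}(M_1)\cdots\m{exp}(M_n).
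\]
If the reduction diverges, then $\m{exp}(M)=\lambda\bar x.\,\bot$. We write $\m{exp}_{(k)}(M)$ for the tree cut off at depth $k$, and $M\approx M'$ if the two trees are equal up to renaming of bound variables.

We use the standard consequences of the continuity of B\"ohm trees \cite{Barendregt84,AC98}. The relation $\approx$ is a congruence that contains $\beta\eta$-conversion and unfolding. The tree of a term of $\Delta$ depends on $\Gamma$ only through the trees of the values.

The tree of a value contains no $\bot$, because unfolding $\rc r\,\bar y$ exposes a head at once. Conversely, every closed well-typed $\bot$-free tree is the tree of a value, with one definition for each node. Such a tree is \emph{rational} if finitely many definitions suffice.

A substitution is a \emph{unifier} of $\Delta$ if $T_1\approx T_2$ for every equation $T_1\doteq T_2$. A unifier is
\begin{itemize}
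\item \emph{computable} if the trees of its values are computable,
\item \emph{rational} if it has finitely many definitions, and
\item \emph{strongly rational} if it is rational and the common tree of each equation is rational.
\end{itemize}
Each of these conditions implies the one before it.

\subsection{Preprocessing}

Our reductions start from counter machines. A \emph{counter machine} $\MM$ has $d$ counters, finitely many states including distinct states $q_0$ and $q_h$, and finitely many instructions $(p,\mathit{op},i,q)$ with $p\ne q_h$. Such an instruction moves from $p$ to $q$ and applies $\mathit{op}\in\{\m{inc},\m{dec},\m{zero}\}$ to counter $i$. A decrement is enabled only if the counter is positive, and a zero test only if it is zero. Machines may be nondeterministic. Unless stated otherwise, runs start in $q_0$ with all counters zero. A run \emph{halts} if it reaches $q_h$, and is \emph{successful} if it halts or is infinite.

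A \emph{queue automaton} has finitely many states including $q_0$ and $q_h$, a finite alphabet $\Theta$, an initial word $w_0$, and finitely many transitions $\delta=(p,\gamma_\delta,v_\delta,q)$ with $p\ne q_h$. This transition \emph{leaves} $p$, removes the letter $\gamma_\delta$ from the front of the queue, appends the word $v_\delta$, and \emph{enters} $q$. A run $\delta_1\delta_2\cdots$ passes through configurations $(q_k,w_k)$ with
\[
w_{k-1}=\gamma_{\delta_k}x_k,\qquad w_k=x_kv_{\delta_k}\qquad(k\ge1).
\]
We put $x_0=w_0$ and call the words $x_k$ the \emph{residues} of the run. By induction,
\begin{equation}\label{eq:history}
w_0v_{\delta_1}\cdots v_{\delta_k}=\gamma_{\delta_1}\cdots\gamma_{\delta_k}w_k.
\end{equation}
Successful runs are defined as before.

Residues will become addresses of leaves, so none may be a prefix of another. We arrange this by keeping two clocks in the queue. While one is being copied, the other is intact.

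\begin{lemma}\label{lem:queue}
From a counter machine $\MM$ one can compute a queue automaton $\QA$, whose states include those of $\MM$ and whose alphabet contains a letter $\bullet$, with the following properties.
\begin{enumerate}
\item The successful runs of $\MM$ and $\QA$ correspond one to one, computably in both directions. Corresponding runs visit the same sequence of states of $\MM$.
\item No run of $\QA$ empties the queue.
\item In a successful run, $x_k$ is a prefix of $x_l$ only if $k=l$.
\item The sets $\{x_k\mid\delta_k=\delta\}$ of a successful run are computable from the run.
\item In an infinite run, for every $t$ some residue ends in $\bullet^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The letters are $\bullet$ and brackets $[_j$ and $]_j$ for $1\le j\le d+2$. Let $D_j(n)$ be the block $[_j\,\bullet^n\,]_j$. If $\MM$ has counter values $c_1,\dots,c_d$ after $t$ steps, the queue holds
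\[
R_t=D_1(c_1)\cdots D_d(c_d)\,D_{d+1}(t)\,D_{d+2}(t).
\]
The last two blocks are the \emph{clock blocks}, and $w_0=R_0$.

Round $t$ of $\QA$ starts in a state $p$ of $\MM$. On reading $[_1$ the automaton chooses an instruction $I$ that leaves $p$. It copies $R_t$ to the back of the queue letter by letter. Its state records $I$, the current block, and whether a $\bullet$ has been read in that block. There are three exceptions to copying.
\begin{itemize}
\item If $j>d$ or $I$ increments counter $j$, then on reading $]_j$ it appends $\bullet\,]_j$.
\item If $I$ decrements counter $j$, it drops the first $\bullet$ of block $j$. It is stuck at $]_j$ if there was none.
\item If $I$ tests counter $j$ for zero, it is stuck at $]_j$ if block $j$ contained a $\bullet$.
\end{itemize}
After $]_{d+2}$ it enters the target state of $I$. A round is finite, is determined by $I$, and is completed exactly when $I$ is enabled. This gives (1).

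Every residue contains a complete clock block. This is clear for $x_0$. In round $t$, if the letter just removed lies in one of the first $d+1$ blocks, the residue still contains $D_{d+2}(t)$. Otherwise it already contains $D_{d+1}(t+1)$. This gives (2). It also shows that the residues of round $t$ are longer than $t$. So only finitely many rounds need be inspected to find the residues of a given length, which gives (4).

For (3), let $W=w_0v_{\delta_1}v_{\delta_2}\cdots=R_0R_1\cdots$. Each clock block occurs at most once in $W$. By \eqref{eq:history}, $x_k$ occurs in $W$ at position $k$. Suppose that $x_k$ is a prefix of $x_l$, and take a clock block at offset $s$ in $x_k$. It occurs in $W$ at positions $k+s$ and $l+s$, so $k=l$.

For (5), take the residue left by removing $]_{d+1}$ in round $t$.
\end{proof}

\subsection{The Reduction}

Define the complete binary tree by $\full=_d f\,\full\,\full$. Addresses in a binary tree are words over $\{0,1\}$. For a prefix-free set $L$ of addresses, let $\langle L\rangle$ be the tree with $a$ at the addresses in $L$, and with $f$ at every address that has no prefix in $L$. Thus $\full$ has the tree $\langle\emptyset\rangle$.

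For a finite prefix-free set $V$ and terms $T_u$ of type $*$, let $\sum_{u\in V}u\cdot T_u$ be the term that has $T_u$ at each address $u\in V$, has $f$ at the proper prefixes of these addresses, and has $\full$ in all remaining argument positions. For example, $01\cdot T=f\,(f\,\full\,T)\,\full$.

As an example of the encoding, let $G:*\to*$. The equation $G\,\full\doteq\full$ says that the value of $G$ is built from $f$ and its argument alone. It is then determined by the set $L$ of addresses of that argument. The further equation
\[
f\,(G\,a)\,\full\doteq G\,(f\,a\,\full)
\]
says that $0L=L0$. Its prefix-free solutions are $\emptyset$ and the sets $\{0^n\}$.

Now let $\QA$ be the automaton of Lemma~\ref{lem:queue}. Identify its letters with distinct binary words of one common length. This preserves the prefix relation on words over $\Theta$ in both directions. Add a dummy transition $\iota$ that leaves no state, enters $q_0$, and has $v_\iota=\varepsilon$. In every run put $\delta_0=\iota$.

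The metavariable $G$ takes one argument of type $*$ for each transition, including $\iota$. We write $G[T_\delta\mid\delta\in E]$ for $G$ applied to $T_\delta$ in the positions $\delta\in E$ and to $\full$ in all others. The context $\Delta_\MM$ consists of the definition of $\full$ and the following equations, with one copy of (E3) for each state $p\ne q_h$ of $\QA$.
\begin{align}
G\,\full\cdots\full&\doteq\full\tag{E1}\\
G[a\mid\delta=\iota]&\doteq w_0\cdot a\tag{E2}\\
\sum_{\gamma\in\Theta}\gamma\cdot G[a\mid\delta\text{ leaves }p,\ \gamma_\delta=\gamma]&\doteq G[v_\delta\cdot a\mid\delta\text{ enters }p]\tag{E3}
\end{align}
The context has a single metavariable, whose arguments are closed and contain no metavariable.

\subsection{Correctness of the Reduction}

We show that unifiers are solutions of a system of language equations (Lemma~\ref{lem:languages}), and that these solutions correspond to successful runs (Lemmas~\ref{lem:complete} and~\ref{lem:sound}). A compactness argument then gives the upper bound for arbitrary unifiers (Lemma~\ref{lem:compact}).

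\begin{lemma}[Correspondence]\label{lem:languages}
The trees of the values of $G$ in unifiers of $\Delta_\MM$ correspond to the families $(L_\delta)$ of pairwise disjoint subsets of $\{0,1\}^*$ whose union is prefix-free, such that $L_\iota=\{w_0\}$ and, for all $p\ne q_h$,
\begin{equation}\label{eq:lang}
\bigcup_{\delta\text{ leaves }p}\gamma_\delta L_\delta=\bigcup_{\delta\text{ enters }p}L_\delta v_\delta.
\end{equation}
The tree and the family are computable from each other. A rational unifier gives regular languages, and finite languages give a strongly rational unifier.
\end{lemma}

\begin{proof}
Let $\lambda\bar y.\,t$ be the tree of the value, with one variable $y_\delta$ for each transition. The tree of $G\,\overline T$ is $t$ with $\m{exp}(T_\delta)$ put at the leaves $y_\delta$. So (E1) holds exactly when every node of $t$ is labeled by $f$ or by some $y_\delta$. Let $L_\delta$ be the set of addresses of $y_\delta$. Such trees $t$ correspond computably to disjoint families with prefix-free union.

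For any words $u_\delta$, the term $G[u_\delta\cdot a\mid\delta\in E]$ has the tree $\langle\bigcup_{\delta\in E}L_\delta u_\delta\rangle$. Hence (E2) says that $L_\iota=\{w_0\}$, and (E3) is \eqref{eq:lang}.

If the unifier is rational, every subtree of $t$ is the tree of one of finitely many bodies, with its variables renamed into $\bar y$. So $t$ has finitely many distinct subtrees, and they are the states of a finite automaton for each $L_\delta$. If all $L_\delta$ are finite, then $t$ and the trees of both sides of each equation can be written with the single recursion constant $\full$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
Every successful run of $\QA$ computes a unifier of $\Delta_\MM$. A halting run gives a strongly rational unifier.
\end{lemma}

\begin{proof}
Put $L_\delta=\{x_k\mid\delta_k=\delta\}$. By Lemma~\ref{lem:queue}(3) and~(4), these sets are disjoint, have prefix-free union, and are computable from the run. Also $L_\iota=\{w_0\}$. The right side of \eqref{eq:lang} is $\{w_k\mid q_k=p\}$. The left side is the same set, because every configuration of the run in a state $p\ne q_h$ has a successor. If the run halts, all the sets are finite.
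\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Every unifier of $\Delta_\MM$ computes a successful run of $\QA$. If the unifier is rational, this run halts.
\end{lemma}

\begin{proof}
We construct a run with $x_k\in L_{\delta_k}$ for all $k$, starting from $x_0=w_0\in L_\iota$. Suppose that it has reached $(q_k,w_k)$ with $q_k\ne q_h$. The word $w_k=x_kv_{\delta_k}$ lies in the right side of \eqref{eq:lang} for $p=q_k$. So $w_k=\gamma_\delta x$ for some $\delta$ that leaves $q_k$ and some $x\in L_\delta$. As all letters have codes of equal length, $\gamma_\delta$ is the first letter of the queue. We continue with $\delta_{k+1}=\delta$, which can be found by finitely many membership queries. The resulting run is successful.

Suppose that the unifier is rational and the run is infinite. The union $L$ of the $L_\delta$ is accepted by a deterministic automaton, say with $n$ states. By Lemma~\ref{lem:queue}(5), $L$ contains a word $y\,\bullet^n$. Two of the words $y\,\bullet^0,\dots,y\,\bullet^n$ lead to the same state. Hence $y\,\bullet^{n'}\in L$ for some $n'<n$, although $L$ is prefix-free.
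\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
The set of contexts of order at most two that have a unifier is $\Pi^0_1$.
\end{lemma}

\begin{proof}
For a possibly open term $T$ over the symbols of $\Delta$, we compute $\m{exp}_{(k)}(T)$ from the trees of the values cut off at depth $k$. The recursion is on $k$ and then on the size of $T$, and it passes through abstractions. For $h\,\overline T$ it uses the arguments at depth $k-1$. For $\rc r\,\bar y$ it unfolds once and proceeds as in the previous case. For $H\,\overline T$ all arguments have type $*$. Here it puts the trees $\m{exp}_{(k)}(T_i)$ at the corresponding leaves of the truncated value, avoiding capture, and cuts off at depth $k$ again.

A \emph{$k$-candidate} gives each metavariable a closed well-typed tree that is cut off at depth $k$ and has no $\bot$ above that depth. It \emph{passes} if the recursion yields the same result for both sides of each equation. Since the signature is finite, the $k$-candidates form a finite computable set. The recursion commutes with truncation, so a passing $(k+1)$-candidate truncates to a passing $k$-candidate. A substitution is a unifier exactly when all its truncations pass. By K\"onig's lemma, a unifier exists if and only if there is a passing $k$-candidate for every $k$.
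\end{proof}

\begin{theorem}[Order Two]\label{thm:so}
Consider second-order contexts over $\{f,a\}$ with a single metavariable, whose arguments are closed and contain no metavariable.
\begin{enumerate}
\item No decidable set contains all those with a strongly rational unifier and none of those without any unifier.
\item Existence of a rational unifier is $\Sigma^0_1$-hard, and so is existence of a strongly rational unifier.
\item Existence of a unifier is $\Pi^0_1$-complete.
\item Existence of a computable unifier is $\Sigma^0_3$-hard. Some such context has a unifier but no computable one.
\end{enumerate}
The same four statements hold for second-order contexts over $\{f,a\}$ with two metavariables and no definitions.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:queue}, \ref{lem:complete} and~\ref{lem:sound}, $\Delta_\MM$ has a unifier exactly when $\MM$ has a successful run. It has a computable unifier exactly when $\MM$ has a computable successful run. It has a rational unifier, or a strongly rational one, exactly when $\MM$ has a halting run.

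Deterministic counter machines simulate Turing machines \cite{Minsky67}. For (1), let $\MM$ halt when the simulated machine accepts and get stuck when it rejects. Acceptance and rejection are recursively inseparable. The same reduction gives (2). For (3), let $\MM$ get stuck whenever the simulated machine stops, and use Lemma~\ref{lem:compact} for membership.

For (4), it is $\Sigma^0_3$-complete whether a primitive recursive subtree of $\{0,1\}^*$ has a computable infinite path \cite{CR98}. Let $\MM$ guess bits forever and get stuck as soon as the guessed word leaves the tree. It has a computable successful run exactly when the tree has a computable infinite path. The second claim follows, since a $\Sigma^0_3$-hard set is not $\Pi^0_1$.

To remove the definition, replace $\full$ by a metavariable $X:*$ and add the equation $X\doteq f\,X\,X$.
\end{proof}

\section{Higher-Order Unification}\label{sec:ho}

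Above order two, an argument of a metavariable can erase nodes of its value, and an instance can diverge. Compactness then fails (Section~\ref{sec:third}). An instance can also run a recursive program, which determines how hard it is to check a rational unifier (Section~\ref{sec:check}). The two effects together give the $\Sigma^0_2$ bound (Sections~\ref{sec:reduction} and~\ref{sec:correct}).

\subsection{Arbitrary and Computable Unifiers}\label{sec:third}

\begin{lemma}\label{lem:upper}
At every order, existence of a unifier is $\Sigma^1_1$, and existence of a computable unifier is $\Sigma^0_3$.
\end{lemma}

\begin{proof}
Code the trees of the values by one function on the natural numbers, and use one definition for each node. Relative to this function, it is recursively enumerable whether the tree of a term has a given head at a given address. Two trees of the same type are equal when each has all the heads that the other has. So it is a $\Pi^0_2$ property of the function that it codes a unifier. Now quantify existentially over all functions, or over the indices of total computable functions. Totality is again $\Pi^0_2$.
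\end{proof}

\begin{theorem}[Order Three]\label{thm:third}
Existence of a unifier is $\Sigma^1_1$-hard for third-order contexts over $\{f,a\}$ with one metavariable and no definitions.
\end{theorem}

\begin{proof}
It is $\Sigma^1_1$-hard whether a nondeterministic counter machine has a run that visits $q_0$ infinitely often \cite{AH94}. By Lemma~\ref{lem:queue} the same holds for the automata $\QA$. We do not use the dummy transition here.

Choose distinct closed finite terms $c_s:*$ over $\{f,a\}$ for the letters and states $s$ of $\QA$. For a word $w=s_1\cdots s_n$ put $\widetilde w=\lambda x.\,f\,c_{s_1}(\cdots(f\,c_{s_n}\,x))$. The metavariable $F$ takes one argument of type $*\to*$ for each transition and returns $*$. We write $F(T_\delta)_\delta$ for its applications. Let $\delta$ leave $p_\delta$ and enter $q_\delta$. Let $e_\delta$ be $g$ if $q_\delta=q_0$, and $\lambda x.\,x$ otherwise. The equations are
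\begin{align}
\lambda g.\,F(g)_\delta&\doteq\lambda g.\,g\,(F(g)_\delta)\tag{T1}\\
F(\widetilde{p_\delta})_\delta&\doteq\widetilde{q_0}\,(F(\widetilde{q_\delta})_\delta)\tag{T2}\\
F(\widetilde{\gamma_\delta})_\delta&\doteq\widetilde{w_0}\,(F(\widetilde{v_\delta})_\delta)\tag{T3}\\
\lambda g.\,F(e_\delta)_\delta&\doteq\lambda g.\,F(g)_\delta.\tag{T4}
\end{align}
Equation (T1) says that $F(g)_\delta$ has the tree $g\,(g\,\cdots)$. This holds exactly when the value of $F$ has the tree $\lambda\bar y.\,y_{\delta_1}(y_{\delta_2}\cdots)$ for an infinite sequence of transitions. Then (T2) says that $\delta_1$ leaves $q_0$ and that each transition leaves the state entered by the previous one. Equation (T3) says that $\gamma_{\delta_1}\gamma_{\delta_2}\cdots=w_0v_{\delta_1}v_{\delta_2}\cdots$. Equation (T4) says that $q_0$ is entered infinitely often, since otherwise its left side ends in $\bot$.

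A run that visits $q_0$ infinitely often satisfies these conditions, by \eqref{eq:history}. Conversely, suppose that the conditions hold and that $\delta_1\cdots\delta_k$ is a run. Its queue $w_k$ is nonempty by Lemma~\ref{lem:queue}(2). By \eqref{eq:history} and (T3), the first letter of $w_k$ is $\gamma_{\delta_{k+1}}$. So $\delta_1\cdots\delta_{k+1}$ is a run, and by induction the whole sequence is one.
\end{proof}

\subsection{Checking a Rational Unifier}\label{sec:check}

A \emph{recursion scheme} has finitely many typed nonterminals $A$, each with one rule $A\,\bar x\to t$, and a start symbol of type $*$. The right side is an applicative term of type $*$ over the parameters, the nonterminals, and terminals of types $*\to\dots\to*$. Head rewriting generates a tree, with $\bot$ for divergence. A scheme has \emph{level} $k$ if all its parameters have order at most $k$. The literature on schemes calls this order $k$, as we did in Theorem~\ref{thm:main}. Schemes of level $0$ generate regular trees.

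Let $\m{Eq}_k$ be the problem whether two schemes of level $k$ generate the same tree. We use three known results.
\begin{itemize}
\item $\m{Eq}_0$ and $\m{Eq}_1$ are decidable \cite{Courcelle83,Senizergues01}.
\item Equality of generated trees is $\Pi^0_1$, uniformly in the level \cite[Theorem~1.1]{XS26}.
\item It is decidable whether a generated tree satisfies a given monadic second-order sentence \cite{Ong06}. In particular, it is decidable whether it equals a given regular tree.
\end{itemize}

Schemes have no binders, so we replace bound variables by colors. Let $t$ be a tree of type $*$, and let $\chi$ color its free variables with $0$ and $1$. Put $\m{col}_\chi(\bot)=\bot$. For $t=h\,(\lambda\bar x_1.\,t_1)\cdots(\lambda\bar x_n.\,t_n)$, the tree $\m{col}_\chi(t)$ has the root $\hat h$. It has one child $\m{col}_{\chi,\beta}(t_i)$ for each $i$ and each coloring $\beta$ of $\bar x_i$, in a fixed order. Here $\hat h$ is $h$ for a constructor, and is the pair of the type and the color of $h$ for a variable. A closed tree or term of higher type is first wrapped in a new constructor with result type $*$.

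\begin{lemma}\label{lem:color}
Closed trees of the same type are equal if their images under $\m{col}$ are equal.
\end{lemma}

\begin{proof}
Take a shortest path to a node where the trees differ, and name the variables bound along it in the same way in both. If a head at that node is a variable, choose one such variable and color it $1$. Color all other variables on the path $0$. These colors select a path in the two images, and it ends in different labels.
\end{proof}

\begin{lemma}[Translation]\label{lem:translate}
Given a context $\Delta$ of order at most $k+2$, a substitution $\Gamma$ with finitely many definitions, and a closed term $T$ over the symbols of $\Delta$, one can compute a scheme of level $k$ that generates $\m{col}(\m{exp}(T))$.
\end{lemma}

\begin{proof}
Assume that $T$ has type $*$ and that all bound variables are named apart. A \emph{site} is an occurrence of a body in $T$, in a definition of $\Delta$, or in $\Gamma$. A \emph{marking} $\rho$ of a site gives each variable bound above it a color, an index $i$, or the mark \emph{live}. Only variables of order at most $k$ may be live. There are two kinds of nonterminal, and finitely many of each.
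\begin{itemize}
\item $(B,\rho)$, where $B$ is a site outside $\Gamma$ and $\rho$ uses no indices. Its parameters are the live variables of $\rho$, in order of binding.
\item $(B,\rho\mid C,\sigma)$, where $B$ is a site in $\Gamma$, and the \emph{caller} $(C,\sigma)$ is a nonterminal of the first kind with $C=H\,T_1\cdots T_n$. A variable with index $i$ must have the type of $T_i$. The parameters are the live variables of $\sigma$ followed by those of $\rho$.
\end{itemize}
Write $\tr B_\rho$ for the nonterminal applied to its parameters. For sites in $\Gamma$ the current caller is understood. For $U=\lambda\bar x.\,B'$, let $\tr U_\rho$ be the nonterminal of $B'$ whose marking extends $\rho$ by making $\bar x$ live, applied to all its parameters except $\bar x$. The right side of the rule for $\tr B_\rho$ is as follows.
\begin{enumerate}
\item If $B=h\,(\lambda\bar x_1.\,B_1)\cdots(\lambda\bar x_m.\,B_m)$, where $h$ is a constructor or a colored variable, it is $\hat h$ applied to the terms $\tr{B_j}_{\rho,\beta}$, for all $j$ and all colorings $\beta$ of $\bar x_j$.
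\item If $B=y\,U_1\cdots U_m$ with $y$ live, it is $y\,\tr{U_1}_\rho\cdots\tr{U_m}_\rho$.
\item If $B=\rc r\,\bar y$ with $\rc r=_d\lambda\bar x.\,B'$, it is $[\bar y/\bar x]\tr{B'}_{\rho'}$, where $\rho'(x_j)=\rho(y_j)$.
\item If $B=H\,T_1\cdots T_n$ and $H$ has the value $\lambda\bar x.\,B'$, it is $(B',\rho'\mid B,\rho)$ applied to the live variables of $\rho$, where $\rho'$ gives $x_i$ the index $i$.
\item If $B=x\,U_1\cdots U_m$, where $x$ has index $i$ and the caller is $(H\,T_1\cdots T_n,\sigma)$, it is $\tr{T_i}_\sigma\,\tr{U_1}_\rho\cdots\tr{U_m}_\rho$.
\end{enumerate}
The start symbol is $(T,\emptyset)$. Variables become live only in rules 2 and 5. In rule 5, $T_i$ has order at most $k+1$, so the variables of its outer abstraction have order at most $k$. In both rules, each $U_j$ has order at most $k$. So all these markings are allowed, and the scheme has level $k$.

For correctness, refine the scheme by attaching a variable name to every color in a marking, and let rule 1 choose fresh names. Erasing the names commutes with rewriting. We read a closed term $A\,t_1\cdots t_j$ back as an expression. In the site of $A$, replace each variable with index $i$ by the caller's argument $T_i$. Then replace each colored variable by its name and the first $j$ parameters by the read-backs of $t_1,\dots,t_j$. Finally, abstract the remaining parameters. The start symbol reads back as $T$.

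A rewriting step by rule 3 or 4 reads back as one unfolding followed by head $\beta$-steps. A step by rule 2 or 5 reads back as $m$ head $\beta$-steps. Steps of this last sort with $m=0$ cannot follow one another forever. In rule 2 the term shrinks, and in rule 5 it does not grow while its head changes from the second kind to the first.

Hence rewriting reaches rule 1 if and only if head reduction of the read-back terminates. In that case rule 1 emits the label of the resulting head. Its children read back as the bodies of the arguments, under every coloring of their bound variables. By induction on depth, the generated tree is $\m{col}(\m{exp}(T))$.
\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:check}
\leavevmode
\begin{enumerate}
\item At every order, existence of a strongly rational unifier is $\Sigma^0_1$.
\item At every order, existence of a rational unifier is $\Sigma^0_2$.
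\item For $k\ge0$, existence of a rational unifier for contexts of order at most $k+2$ is $\Sigma^0_1$ if and only if $\m{Eq}_k$ is decidable. In particular, it is $\Sigma^0_1$ up to order three.
\end{enumerate}
\end{theorem}

\begin{proof}
Substitutions with finitely many definitions can be enumerated. By Lemmas~\ref{lem:color} and~\ref{lem:translate}, checking one against a context of order at most $k+2$ amounts to finitely many instances of $\m{Eq}_k$. This gives (2) and the ``if'' part of (3).

For (1), also enumerate a rational tree for each equation. Its image under $\m{col}$ is an effectively given regular tree, by Lemma~\ref{lem:translate} with $k=0$. So we can decide whether both sides of the equation have this tree.

For the ``only if'' part of (3) we may assume $k\ge2$. Let $A_1,\dots,A_m$ be the nonterminals of two disjoint schemes of level $k$, with rules $A_j\,\bar x\to t_j$ and start symbols $A_1$ and $A_2$. Let $t_j'$ be $t_j$ with each $A_i$ replaced by $y_i\,(\lambda x.\,x)$. With $g:*\to*$, take the context
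\[
\rc r_j=_d\lambda g\,\bar x.\,g\,(K_j\,\rc r_1\cdots\rc r_m\,\bar x),\qquad
K_j\doteq\lambda y_1\cdots y_m\,\bar x.\,t_j'\qquad(1\le j\le m),
\]
together with $K_1\,\rc r_1\cdots\rc r_m\doteq K_2\,\rc r_1\cdots\rc r_m$. The $\rc r_j$ have order at most $k+1$, so the metavariables $K_j$ have order at most $k+2$. Their values are forced and finite. With these values, unfolding $\rc r_j\,(\lambda x.\,x)$ performs one rewriting step for $A_j$, up to $\beta\eta$-conversion. So the two sides of the last equation have the trees of the two schemes. If rational unifiability at order $k+2$ is $\Sigma^0_1$, then so is $\m{Eq}_k$. Since $\m{Eq}_k$ is also $\Pi^0_1$, it is then decidable.
\end{proof}

\subsection{The Reduction for Rational Unifiers}\label{sec:reduction}

Call a counter machine \emph{partial} if, for some $n$, it has no halting run from state $q_0$ with counters $(n,0,\dots,0)$. This property is $\Sigma^0_2$-hard, because totality of programs is $\Pi^0_2$-complete \cite{Rogers67}.

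The unifier will choose $n$. One equation will then compare two trees that explore all sequences of instructions and differ where a sequence reaches $q_h$. An instruction that is not enabled must hide any difference below it. This plan, and the growing test for false claims of zero, come from \cite{BPS18,XS26}. We carry them out with tree contexts in place of Church numerals, which saves one order.

Let $\kappa=*\to*\to*$ and $\zeta=\kappa\to\kappa\to\kappa\to\kappa$. These types have orders two and three. Define
\[
\m b_0=\lambda s\,t.\,s,\qquad\m b_1=\lambda s\,t.\,t,\qquad
\num0=\lambda t\,w.\,w,\qquad\m{succ}=\lambda u\,t\,w.\,f\,t\,(u\,t\,w),
\]
and $\num{n+1}=\m{succ}\,\num n$. Thus $\num n\,t\,w$ puts $n$ copies of $t$ in front of the list $w$.

A \emph{gate} is a closed finite term $P:\kappa\to\kappa$ over $\{f,a\}$. It is \emph{shut} if $P\,\m b_0\,s\,t\approx P\,\m b_1\,s\,t$ for all expressions $s,t:*$. It is \emph{open} if this holds exactly when $s\approx t$. Gates compose by
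\[
P\circ P'=\lambda b\,s\,t.\,P\,b\,(P'\,\m b_0\,s\,t)\,(P'\,\m b_1\,s\,t).
\]
Suppose that each of $P$ and $P'$ is open or shut. Then $P\circ P'$ is open if both are open, and is shut otherwise. Define $\m{cmp},Z_m:\zeta$ and $\m{next}:\zeta\to\zeta$ by
\begin{align*}
\m{cmp}&=\lambda u\,v\,b\,s\,t.\ b\,\bigl(u\,t\,(f\,s\,(v\,t\,a))\bigr)\,\bigl(v\,t\,(f\,s\,(u\,t\,a))\bigr),\\
\m{next}&=\lambda z\,u\,v.\ \bigl(\m{cmp}\,u\,(\m{succ}\,v)\bigr)\circ\bigl(z\,u\,(\m{succ}\,v)\bigr),\\
Z_0&=\lambda u\,v\,b.\,b,\qquad Z_{m+1}=\m{next}\,Z_m.
\end{align*}

Let $\MM$ have the state set $Q$ and $d$ counters. Represent a state $q$ by the projection $\pi_q:*^{|Q|}\to*$, and a counter by two terms of type $\kappa$ whose difference is its value. The type
\[
\tau=(*^{|Q|}\to*)\to\zeta\to\kappa^{2d}\to\kappa\to*
\]
has order four. Define the finite term $\m{step}:\tau\to\tau$ by
\[
\m{step}=\lambda y\,\pi\,z\,u_1\,v_1\cdots u_d\,v_d\,b.\ \pi\,(B_p)_{p\in Q}.
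\]
Here $B_{q_h}=b\,a\,(f\,a\,a)$. For any other state $p$, left by the instructions $I_1,\dots,I_e$, let $B_p=f\,B_{I_1}(\cdots(f\,B_{I_e}\,a))$. For $I=(p,\mathit{op},i,q)$ let
\[
B_I=P_I\,b\,(S_I\,\m b_0)\,(S_I\,\m b_1),\qquad
S_I=y\,\pi_q\,(\m{next}\,z)\,u_1'\,v_1'\cdots u_d'\,v_d'.
\]
The gate $P_I$ and the changed counter argument are given below. All other counter arguments are passed on unchanged.
\begin{center}
\begin{tabular}{l|ll}
$\mathit{op}$ & $P_I$ & change\\\hline
$\m{inc}$ & $\lambda b.\,b$ & $u_i'=\m{succ}\,u_i$\\
$\m{dec}$ & $\m{cmp}\,u_i\,v_i$ & $v_i'=\m{succ}\,v_i$\\
$\m{zero}$ & $z\,u_i\,v_i$ & none
\end{tabular}
\end{center}

The context $\Delta'_\MM$ has two metavariables of order five, $K:\tau\to\tau$ and $N:(\zeta\to\zeta)\to\zeta\to\zeta$. It has one recursion constant $\rc r:\tau$, defined by
\[
\rc r=_d\lambda\bar x\,b.\ f\,a\,(K\,\rc r\,\bar x\,b).
\]
After $\eta$-expansion, $\rc r$ is applied only to distinct bound variables, as the grammar requires. Put
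\[
U=N\,(\lambda z\,u\,v\,b.\,\m{succ}\,(z\,u\,v\,b))\,(\lambda u\,v\,b.\,\num0)\,\m b_0\,\m b_0\,\m b_0,
\]
and let $\overline X_0$ be the argument list $\pi_{q_0},\ N\,\m{next}\,Z_0,\ U,\ \num0,\dots,\num0$. The equations are
\begin{align}
K&\doteq\m{step}\tag{S1}\\
\lambda g\,x.\,N\,g\,(g\,x)&\doteq\lambda g\,x.\,g\,(N\,g\,x)\tag{S2}\\
N\,(\lambda x.\,x)&\doteq\lambda x.\,x\tag{S3}\\
K\,\rc r\,\overline X_0\,\m b_0&\doteq K\,\rc r\,\overline X_0\,\m b_1.\tag{S4}
\end{align}

\subsection{Correctness of the Reduction}\label{sec:correct}

We verify the gates (Lemma~\ref{lem:gates}), then the simulation (Lemma~\ref{lem:simulation}), and then that the unifier must choose a natural number (Lemma~\ref{lem:numerals}).

\begin{lemma}[Gates]\label{lem:gates}
The gate $\m{cmp}\,\num i\,\num j$ is shut if $i=j$ and open otherwise. The gate $Z_m\,\num i\,\num j$ is shut if $1\le i-j\le m$ and open otherwise.
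\end{lemma}

\begin{proof}
The two outputs of the first gate are the lists $t^i\,s\,t^j$ and $t^j\,s\,t^i$. They are equal if $i=j$ or $s\approx t$. If $i\ne j$, then after $\min(i,j)$ entries one continues with $s$ and the other with $t$.

The second claim follows by induction on $m$. The gate $\lambda b.\,b$ is open. The gate for $m+1$ is the composite of one that is shut when $i-j=1$ and one that is shut when $2\le i-j\le m+1$, and each of these is open otherwise.
\end{proof}

An argument list $\overline X$ \emph{represents} the configuration $(p,c_1,\dots,c_d)$ if, up to $\approx$, it is
\[
\pi_p,\ Z_m,\ \num{i_1},\num{j_1},\dots,\num{i_d},\num{j_d}
\qquad\text{with }i_l-j_l=c_l\le m\text{ for all }l.
\]

\begin{lemma}[Simulation]\label{lem:simulation}
Let $R:\tau$ be a closed expression with $R\,\bar x\,b\approx f\,a\,(\m{step}\,R\,\bar x\,b)$, and let $\overline X$ represent a configuration. Then $\m{step}\,R\,\overline X\,\m b_0\approx\m{step}\,R\,\overline X\,\m b_1$ if and only if no run from that configuration halts.
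\end{lemma}

\begin{proof}
Let $I$ leave the current state. By Lemma~\ref{lem:gates}, the gate $P_I$ on the arguments $\overline X$ is open if $I$ is enabled, and shut otherwise. For a zero test this uses $0\le c_i\le m$. The gate receives the inputs $s=R\,\overline X'\,\m b_0$ and $t=R\,\overline X'\,\m b_1$, where $\overline X'$ is the updated argument list. If $I$ is enabled, $\overline X'$ represents the successor configuration, because $m$ grows by one and each counter grows by at most one.

Suppose that some run halts. We show by induction on its length that the two trees differ. In state $q_h$ they are $a$ and $f\,a\,a$. Otherwise let $I$ be the first instruction of the run. The induction hypothesis and the assumption on $R$ give $s\not\approx t$. The gate is open, so the two trees differ at the entry $B_I$.

Conversely, we show by induction on $k$ that the two trees agree to depth $k$ whenever $\overline X$ represents a configuration without a halting run. The case $k=0$ is trivial. For the step, note that the state is not $q_h$, and consider each entry $B_I$. If $I$ is not enabled, the gate is shut and the two entries are equal. If $I$ is enabled, the successor has no halting run either. By the induction hypothesis and the extra constructor in $R$, the trees of $s$ and $t$ agree to depth $k+1$. For $e\in\{0,1\}$, the expression $P_I\,\m b_e\,s\,t$ normalizes to a finite combination of $f$, $a$, $s$ and $t$. It therefore agrees with $P_I\,\m b_e\,s\,s$ to depth $k+1$. Since $P_I\,\m b_0\,s\,s\approx P_I\,\m b_1\,s\,s$, the two entries agree to depth $k+1$.
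\end{proof}

\begin{lemma}[Numerals]\label{lem:numerals}
A value of $N$ satisfies \textup{(S2)} and \textup{(S3)} if and only if $N\approx\lambda g\,x.\,g^n\,x$ for some $n\ge0$.
\end{lemma}

\begin{proof}
Church numerals satisfy both equations. For the converse, fix variables $g:\zeta\to\zeta$ and $x:\zeta$. Write $y^\eta$ for the tree of a variable $y$. For a tree $t$ of type $\zeta$, let $g\cdot t=\lambda\bar y.\,g\,t\,\bar y^\eta$. Let $\Phi$ substitute $g\,x$ for $x$ in a tree. It replaces every node $x\,t_1\cdots t_l$ by $g\,x^\eta\,\Phi(t_1)\cdots\Phi(t_l)$ and keeps all other nodes. In particular, every free variable of $t$ is free in $\Phi(t)$.

Call a $\bot$-free tree $t$ of type $\zeta$ \emph{good} if its free variables are among $g$ and $x$, and $\Phi(t)=g\cdot t$. By (S2), the tree of $N\,g\,x$ is good. For a good tree $t$, the head of $\Phi(t)$ is $g$. So there are two cases.
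\begin{itemize}
\item The head of $t$ is $x$. Comparing the first arguments of $\Phi(t)$ and $g\cdot t$ gives $t=x^\eta$.
\item The tree is $t=\lambda\bar y.\,g\,t_0\,t_1\cdots t_l$. Then $\Phi(t_0)=t$, and $\Phi(t_i)=y_i^\eta$ for $i\ge1$. For $i\ge1$ it follows that $x$ is not free in $t_i$, so $t_i=\Phi(t_i)=y_i^\eta$. It also follows that no $y_i$ is free in $t_0$. Hence $t=g\cdot t_0$, and $t_0$ is good.
\end{itemize}
Repeat this analysis on $t_0$. If the first case is eventually reached, $N$ is a numeral. Otherwise $N\,g\,x$ has the tree $g\cdot(g\cdot\,\cdots)$. This is the tree of $\rc{fix}\,g$, where $\rc{fix}=_d\lambda g\,\bar y.\,g\,(\rc{fix}\,g)\,\bar y$. Head reduction of $\rc{fix}\,(\lambda x.\,x)\,\bar y$ diverges, so (S3) fails.
\end{proof}

\begin{theorem}[Order Five]\label{thm:five}
Over $\{f,a\}$, existence of a rational unifier is $\Sigma^0_2$-hard for contexts of order five, and for contexts of order six without definitions.
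\end{theorem}

\begin{proof}
By Lemma~\ref{lem:numerals}, equations (S1)--(S3) hold exactly when $K\approx\m{step}$ and $N$ is the numeral for some $n$. These values are finite, hence rational. For such values $N\,\m{next}\,Z_0\approx Z_n$ and $U\approx\num n$. So $\overline X_0$ represents $(q_0,n,0,\dots,0)$. By Lemma~\ref{lem:simulation} with $R=\rc r$, equation (S4) holds exactly when no run from this configuration halts. Thus $\Delta'_\MM$ has a rational unifier if and only if $\MM$ is partial.

To remove the definition, add a metavariable $Y:(\tau\to\tau)\to\tau$ of order six, with the equation $\lambda g.\,Y\,g\doteq\lambda g.\,g\,(Y\,g)$. In (S4), replace $\rc r$ by
\[
R=Y\,\bigl(\lambda y\,\bar x\,b.\,f\,a\,(\m{step}\,y\,\bar x\,b)\bigr).
\]
The new equation has a rational solution, namely $\rc{fix}$ at this type. For every solution, $R$ satisfies the hypothesis of Lemma~\ref{lem:simulation}. So the same argument applies.
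\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds for the first two rows, and the equivalence for $(\dagger)$, come from Theorem~\ref{thm:check}. The upper bounds for the last two rows are Lemmas~\ref{lem:compact} and~\ref{lem:upper}. The lower bounds are Theorems~\ref{thm:so}, \ref{thm:third} and~\ref{thm:five}, and each persists when $n$ grows.
\end{proof}

\section{Related Work}\label{sec:related}

Huet \cite{Huet98} introduced regular B\"ohm trees and proved their equality decidable. Chen and Pfenning based CoLF on them \cite{CP23colf} and solved their pattern unification problem \cite{CP23unif}. Their work is the closest to ours, and we follow their syntax. We know of no earlier classification of the unrestricted problem on these terms.

On finite terms, Huet \cite{Huet73} proved undecidability at order three and Goldfarb \cite{Goldfarb81} at order two. Levy and Veanes \cite{LV00} sharpened the second-order result, for instance to ground arguments. These are reductions from recursively enumerable problems, and by Lemma~\ref{lem:compact} the second-order ones cannot remain correct for arbitrary unifiers. Computing with a queue goes back to Post \cite{Post43}, and undecidable language equations appear in \cite{PCHM85}. Our contribution at order two is to express such equations by unification, and to meet the resulting prefix condition with two clocks.

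Theorem~\ref{thm:third} adapts Huet's encoding of Post's correspondence problem. Finkel \cite{Finkel12} showed that the infinite correspondence problem with an $\omega$-regular constraint is $\Sigma^1_1$-complete. In our setting, divergence supplies the constraint. Characterizing numerals by a commutation equation, as in (S2), is also standard in the finite case \cite{Goldfarb81}.

Xiao and Sun \cite{XS26} proved that $\m{Eq}_4$ is undecidable, using a counter test of Boiret, Pi\'orkowski and Schmude \cite{BPS18}. Together with Theorem~\ref{thm:check}(3), their theorem already implies that rational unifiability is not semi-decidable at order six. Theorem~\ref{thm:five} gives the exact degree and reaches order five. Clairambault and Murawski \cite{CM13} reduced equality of B\"ohm trees with binders to equivalence of schemes. Lemma~\ref{lem:translate} is a reduction of that kind, in which the level depends only on the metavariables and not on the constructors or recursion constants.

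\section{Conclusion}

Without the pattern restriction, admitting infinite solutions does not make unification decidable, even at order two. From order five, rational unifiability is not even semi-decidable. A complete search for rational unifiers remains possible up to order three, and at every order if the unified terms are required to be rational. We have not determined the degree of rational unifiability at order four. Its semi-decidability is equivalent to the decidability of $\m{Eq}_2$, which to our knowledge is open.

\end{document}
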